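\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Entropy of Random Geometric Graphs\\ with Many Nodes in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

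\begin{abstract}
We study hard random geometric graphs (RGGs) with $n$ nodes in the $d$-dimensional cube and torus. The node coordinates are i.i.d.\ with any fixed law other than a point mass, and the edge density is bounded away from $0$ and $1$. For fixed $n$, Baker and Dettmann showed that the limit $d\to\infty$ is in general not the Erd\H os--R\'enyi (ER) ensemble, and has a smaller maximum entropy. We remove the restriction to fixed $n$. For all $n$ and all large $d$, the entropy is
$\binom n2\bar h+\frac n2\log n-\Theta(\min\{n^2,n^3/d\})+O(n)$,
where $\bar h$ is an explicit Gaussian integral and the logarithmic term is omitted when the limit is ER. The total variation distance from the limiting ensemble tends to $0$ when $d\gg n^3$ and to $1$ when $1\ll d\ll n^3$. Baker and Dettmann also conjectured that the limiting entropy is largest at edge density $\frac12$. We prove this for all sufficiently large $n$, and for every $n$ when adjacent distances are sufficiently weakly correlated.
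\end{abstract}

\section{Introduction}

The entropy of a random graph measures how much information is needed to store it. Proximity graphs built from data often have many nodes and many features per node, and the features are seldom uniformly distributed. It is therefore natural to ask how the entropy depends jointly on the number of nodes $n$, the dimension $d$ and the node distribution. The basic model is the random geometric graph (RGG) of Gilbert \cite{gilbert}, which joins two random points when they are close enough.

For fixed $n$ and $d\to\infty$, Erba et al.\ \cite{erba} proved a central limit theorem (CLT) for the distances in the cube, and found that the limiting graph can differ from the Erd\H os--R\'enyi (ER) graph. Baker and Dettmann \cite{bd} showed that this is the typical case. It happens in the cube whenever the coordinates have kurtosis greater than $1$, and in the torus for every non-uniform coordinate density. They deduced that the limiting entropy is then strictly below $\binom n2$ bits, derived an $O(d^{-1/2})$ correction at fixed $n$, and conjectured that the limiting entropy in the cube is maximised at edge density $\frac12$. In the opposite regime of fixed $d$ and $n\to\infty$, Vippathalla, Coon and Badiu \cite{vcb} showed that the entropy is asymptotic to $dn\log n$ for uniform nodes in the torus and radius at most $\frac14$.

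When $n$ and $d$ grow together, most of what is known concerns models with an ER limit. Bubeck, Ding, Eldan and R\'acz \cite{bder} found that dense RGGs on the sphere become indistinguishable from ER graphs at $d\asymp n^3$. Sharp results are now available for sparser spherical graphs \cite{du1,du2,hms} and in the critical window \cite{mw}. An entropy threshold for the sphere, up to logarithmic factors, appears in \cite{bb2}. The $n^3$ threshold is also known up to logarithmic factors for inner products of vectors with i.i.d.\ log-concave entries \cite{bg}, and for uniform nodes in the torus \cite{bb1,bgps}. These results do not cover the cases identified in \cite{bd}, in which the edges stay dependent in every dimension. One such case is the uniform distribution on the cube.

We treat both geometries, with i.i.d.\ coordinates of any fixed law that is not a point mass. No density is required. Our contributions are the following, where the first two assume that the edge density is bounded away from $0$ and $1$.
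\begin{enumerate}
\item We expand the entropy uniformly in $n$ and large $d$. Up to $O(n)$, the loss caused by finite dimension has exact order $\min\{n^2,n^3/d\}$ (Theorem \ref{thm:entropy}).
\item We show that the threshold for total variation convergence to the limiting ensemble is $d\asymp n^3$ (Theorem \ref{thm:tv}).
\item We prove the conjecture of \cite{bd}, together with strict unimodality of the entropy, for all sufficiently large $n$, and for all $n$ when the correlation between adjacent distances is small enough (Theorem \ref{thm:max}). We do not settle the remaining cases.
\end{enumerate}
Section \ref{sec:prelim} defines the ensembles and lists the results we quote. Section \ref{sec:main} proves the first two theorems and Section \ref{sec:max} proves the third. Section \ref{sec:conc} gives open questions. The appendix shows that the triangle moment which drives both thresholds is positive for every node distribution.

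\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $h$ is the binary entropy function, and $N=\binom n2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable or vector.

Let $\rho$ be the usual distance on $[0,1]$ or on $\T=\R/\mathbb Z$. Let $\nu$ be a probability measure on this space that is not a point mass, and let $U,U',U''$ be independent with law $\nu$. The Hoeffding decomposition of the squared distance is
\[
\rho(u,v)^2=\mu+a(u)+a(v)+b(u,v),\qquad \mu=\E\rho(U,U')^2,\quad a(u)=\E\rho(u,U)^2-\mu,
\]
so that $\E a(U)=0$ and $\E b(u,U)=0$ for all $u$. The following is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:kappa}
In both geometries, $\E[b(U,U')b(U',U'')b(U'',U)]<0$.
\end{proposition}

In particular $\sigma^2:=\E b(U,U')^2>0$. We set
\[
f=-a/\sigma,\qquad g=-b/\sigma,\qquad s^2=\E f(U)^2,\qquad \kappa=\E[g(U,U')g(U',U'')g(U'',U)]>0 .
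\]

\begin{definition}
Let $X_1,\dots,X_n$ be independent with law $\nu^{\otimes d}$. The hard RGG with radius $r_0$ joins $i$ and $j$ when $\sum_l\rho(X_i^l,X_j^l)^2\le r_0^2$. We denote its law by $\G_{n,d}(t)$, where $t=(r_0^2-\mu d)/(\sigma\sqrt d)$ is the normalised connection range.
\end{definition}

For points $x,y$ put
\[
\theta(x)=\frac1{\sqrt d}\sum_l f(x^l),\qquad W(x,y)=\frac1{\sqrt d}\sum_l g(x^l,y^l),\qquad \eta(x,y)=t+\theta(x)+\theta(y).
\]
The edge indicator is then $A(x,y)=\I\{\eta(x,y)+W(x,y)\ge0\}$. We abbreviate $\theta_i=\theta(X_i)$, $A_{ij}=A(X_i,X_j)$, and so on. The variables $\theta_i$ and $W_{ij}$ are uncorrelated, so the Gaussian limit of \cite{erba,bd} can be written as follows.

\begin{definition}
In the probit ensemble $\PP_n(t)$, the variables $\theta_1,\dots,\theta_n$ are independent centred normals of variance $s^2$. Given these, the edges are independent with probabilities $\Phi(t+\theta_i+\theta_j)$. The conditional entropy of one edge is
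\[
\bar h(t)=\E\,h\big(\Phi(t+\sqrt2\,sZ)\big).
\]
\end{definition}

Adjacent squared distances have correlation $s^2/(1+2s^2)$, and $s=0$ gives the ER ensemble. In the cube $s^2=(\text{kurtosis}-1)/4$, which is $\frac15$ for uniform nodes. By the Berry--Esseen theorem the edge density of the RGG is
\begin{equation}\label{eq:pbar}
\bar p=\Phi\big(t/\sqrt{1+2s^2}\big)+O(d^{-1/2}),\qquad\text{uniformly in }t.
\end{equation}

Let $\ell=\log\frac{\Phi}{1-\Phi}$ and $\psi=\varphi\ell$. The function $\bar h$ is even, and $-\bar h'(t)=\E\psi(t+\sqrt2sZ)$. This is positive for $t>0$, because $\psi$ is odd and positive on $(0,\infty)$. Also $-\bar h''(0)=\E[Z\psi(\sqrt2sZ)]/(\sqrt2s)>0$, with value $\psi'(0)>0$ at $s=0$. Hence, uniformly on bounded sets of $s\ge0$ and $t\ge 0$,
\begin{equation}\label{eq:hbar}
\bar h'(t)\le-ct\qquad\text{for some }c>0.
\end{equation}

Besides standard entropy and concentration inequalities, we use four published results.
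\begin{itemize}
\item[(R1)] \cite{bentkus} If $S$ is a sum of independent centred vectors $V_l\in\R^m$ and $\Cov S=I$, then $|\Prob(S\in K)-\Prob(Z\in K)|\le C_m\sum_l\E|V_l|^3$ for every convex $K$. For $m=1$, a bound of the same form holds for $\E|S-Z|$ under a suitable coupling \cite{cgs}.
\item[(R2)] \cite[(4.1)]{cfs} Let a square array $(a_{ll'})$ have zero row and column sums, and let $a_0=\max|a_{ll'}|$. For a uniform permutation $\tau$, let $Y=\sum_la_{l\tau(l)}$ have variance $\varsigma^2>0$. Then $\Prob(Y\ge\varsigma x)/\Phi(-x)=1+O((1+x^3)a_0/\varsigma)$ for $0\le x\le(\varsigma/a_0)^{1/3}$.
\item[(R3)] \cite{marton,samson} If $Q$ is a product measure on $\{0,1\}^N$ and $P$ is any probability measure there, then $Y\sim P$ and $Y^\circ\sim Q$ can be coupled so that $\E\sum_e\Prob(Y_e\ne Y_e^\circ\mid Y^\circ)^2\le2\KL(P\|Q)$.
\item[(R4)] \cite{bc} By Shearer's inequality, $H(\G_{n,d}(t))/\binom n2$ is non-increasing in $n$.
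\end{itemize}

\section{RGG Entropy for Large $n$ and $d$}\label{sec:main}

Throughout this section we fix the geometry, the law $\nu$ and a number $t_0$, and assume $|t|\le t_0$. The positive constants $c,C,d_0$ depend only on these data, and we assume $d\ge d_0$. Table \ref{tab} summarises the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}\hline
Dimension & $\TV(\G_{n,d},\PP_n)$ & $N\bar h+\frac n2\log n-H(\G_{n,d})$\\\hline
$d=O(n)$ & $\to1$ & $\Theta(n^2)$\\
$n\ll d\ll n^2$ & $\to1$ & $\Theta(n^3/d)$\\
$n^2\lesssim d\ll n^3$ & $\to1$ & $O(n)$\\
$d\gg n^3$ & $\to0$ & $O(n)$\\\hline
\end{tabular}
\caption{The regimes as $n,d\to\infty$, for bounded $t$ and $s>0$.}\label{tab}
\end{table}

\begin{theorem}\label{thm:entropy}
In either geometry, suppose that $\nu$ is not a point mass. For all $n\ge2$, $d\ge d_0$ and $|t|\le t_0$,
\[
c\min\Big\{n^2,\frac{n^3}d\Big\}-Cn\;\le\;N\bar h(t)+\I\{s>0\}\frac n2\log n-H(\G_{n,d}(t))\;\le\;C\min\Big\{n^2,\frac{n^3}d\Big\}+Cn .
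\]
\end{theorem}

\begin{theorem}\label{thm:tv}
Under the same assumptions, $\TV(\G_{n,d}(t),\PP_n(t))\le C\sqrt{n^3/d}$. If $d\to\infty$ and $n^3/d\to\infty$, this distance tends to $1$.
\end{theorem}

\begin{remark}
Letting $d\to\infty$ gives $H(\PP_n(t))=N\bar h(t)+\frac n2\log n+O(n)$ for $s>0$. The leading term is the usual graphon entropy \cite[Appendix D]{janson}. Since $\bar h(t)\le\bar h(0)<\log2$, the entropy gap found in \cite{bd} is of order $n^2$.
\end{remark}

We first show that the edges are nearly independent once we know the unordered coordinates of each node. We then show that the dependence which remains can be seen in signed triangles.

\subsection{A Weighted Central Limit Theorem}

The probabilities $\Phi(\eta_{ij})$ can be very close to $0$ or $1$, and we need to divide by them. The next lemma allows this without logarithmic losses. It combines (R1) with Cram\'er's tilting method.

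\begin{lemma}\label{lem:clt}
For $B>0$ and $0<\eps<1$ there are $c,C>0$ with the following property. Let $S=d^{-1/2}\sum_{l\le d}V_l$, where the $V_l$ are independent centred vectors in $\R^m$, $m\le3$, with $|V_l|\le B$. Suppose that $\Delta:=d^{-1/2}+\|\Cov S-I\|\le c$. If $F:\R^m\to[0,2d]$ is Borel, has convex superlevel sets, and satisfies $F(z)\le Ke^{(1-\eps)|z|^2/2}$ with $K\ge1$, then
\[
|\E F(S)-\E F(Z)|\le CK\Delta .
\]
\end{lemma}

\begin{proof}
Partition $\R^m$ into half-open unit cubes $Q_z$ centred at $z\in\mathbb Z^m$. By Hoeffding's inequality and $F\le2d$, the cubes with $|z|>c\sqrt d$ contribute $O(d^{-1/2})$ to either expectation.

Fix $|z|\le c\sqrt d$, and put $\delta=\Delta+|z|/\sqrt d\le2c$ and $\Lambda(z)=\log\E e^{z\cdot S}$. Under the tilted measure $\Prob_z=e^{z\cdot S-\Lambda(z)}\Prob$, the $V_l$ are still independent and bounded. Thus the third derivatives of $\Lambda$ are $O(d^{-1/2})$ everywhere, and with $C_1=C_1(B)$,
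\[
|\Lambda(z)-|z|^2/2|\le C_1\delta|z|^2,\qquad|\nabla\Lambda(z)-z|\le C_1\delta|z|,\qquad\|\nabla^2\Lambda(z)-I\|\le C_1\delta .
\]
Choose $c$ so that $2C_1c\le\eps/4$. Apply (R1) under $\Prob_z$, and compare the resulting normal law with that of $z+Z$ in total variation. This gives
\[
|\Prob_z(S\in K')-\Prob(z+Z\in K')|\le C\delta(1+|z|)\qquad\text{for all convex }K'.
\]
Let $F_z(w)=e^{-z\cdot w}F(w)\I\{w\in Q_z\}$. Writing each of the first two factors as an integral over its level sets expresses $F_z$ as a mixture of indicators of convex sets. The total mass of the mixture is at most $Ke^{-|z|^2+|z|+(1-\eps)(|z|+1)^2/2}$. The contribution of $Q_z$ to the error is therefore
\[
\big|e^{\Lambda(z)}\E_zF_z(S)-e^{|z|^2/2}\E F_z(z+Z)\big|\le CK\delta(1+|z|)^2e^{-\eps|z|^2/4+2|z|}.
\]
Since $\delta\le\Delta(1+|z|)$, summing over $z$ proves the lemma.
\end{proof}

When $F\le1$ the condition $\Delta\le c$ can be dropped, by increasing $C$. We apply the lemma with fixed points $x,x'$ and a random $Y\sim\nu^{\otimes d}$, to
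\begin{equation}\label{eq:S}
S=(S_0,S_1,S_2)=\big(\theta(Y)/s,\;W(x,Y),\;W(x',Y)\big).
\end{equation}
If $s=0$, then $\theta(Y)=0$ almost surely and $S_0$ is omitted. Let $g_1(u)=\E[g(u,U)f(U)]$ and $g_2(u,v)=\E[g(u,U)g(v,U)]$. Define $\omega(x,x')=\frac1d\sum_lg_2(x^l,x'^{\,l})$ and
\[
\Delta(x)=\frac1{\sqrt d}+\Big|\frac1d\sum_lg_1(x^l)\Big|+\Big|\frac1d\sum_lg_2(x^l,x^l)-1\Big|+\Big|\frac1{d^2}\sum_{l,l'}g_2(x^l,x^{l'})\Big| .
\]
Then $\|\Cov S-I\|\le C(\Delta(x)+\Delta(x')+|\omega(x,x')|)$, and $C\Delta(x)$ alone bounds the error for $(S_0,S_1)$. By the bounded differences inequality, $\theta_1$, $\sqrt d\,\Delta(X_1)$ and $\sqrt d\,\omega(X_1,X_2)$ have sub-Gaussian norms at most $C$.

As a first application, let $D(x)=\Phi\big((t+\theta(x))/\sqrt{1+s^2}\big)$. The lemma gives $|\E A(x,Y)-D(x)|\le C\Delta(x)$. So if $\hat D_i$ is the proportion of neighbours of $i$ in a fixed set of $m$ other nodes, then
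\begin{equation}\label{eq:deg}
\E(\hat D_i-D_i)^2\le C(1/m+1/d).
\end{equation}

\subsection{Approximate Conditional Independence of the Edges}

Let $M_i$ be the multiset of coordinates of $X_i$, and let $M=(M_1,\dots,M_n)$. Both $\theta_i$ and $\Delta(X_i)$ are functions of $M_i$. Given $M$, the points $X_i$ are independent uniform orderings of the $M_i$. This holds for every $\nu$, which is why no smoothness is needed. Put
\[
p=\Prob(A_{12}=1\mid M_1,X_2),\qquad q(u)=\frac1{2d}+\Big(1-\frac1d\Big)\Phi(u).
\]

\begin{lemma}\label{lem:mean}
With $q=q(\eta_{12})$, we have $\E\dfrac{(p-q)^2}{q(1-q)}\le\dfrac Cd$. In particular $\|p-\Phi(\eta_{12})\|_2\le Cd^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the mean of the array $g(X_1^l,X_2^{l'})$, and let $\tilde g_{ll'}$ be this array with its rows and columns centred. Given $M_1$ and $X_2$, the variable $W_{12}$ has the law of $\sqrt d\,\bar g+d^{-1/2}\sum_l\tilde g_{l\tau(l)}$. Its conditional variance is $\varsigma^2=\sum\tilde g_{ll'}^2/(d(d-1))$.

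In every $L^r$, the row and column means of the original array are $O(d^{-1/2})$, and its mean square is $1+O(d^{-1/2})$. Also $\bar g=O(1/d)$ in $L^r$, because the row means are independent and centred given $X_2$. Hence
\[
\Delta':=d^{-1/2}+\sqrt d\,|\bar g|+|\varsigma-1|
\]
satisfies $\|\Delta'\|_r\le C_rd^{-1/2}$. Write $\eta=\eta_{12}$. The event $\{\Delta'\le d^{-1/3},\ |\eta|\le d^{1/10}\}$ fails with probability $O(d^{-2})$. Since $q(1-q)\ge1/(4d)$, its complement contributes $O(1/d)$.

On this event, $\eta'=(\eta+\sqrt d\,\bar g)/\varsigma$ satisfies $|\eta'-\eta|\le C\Delta'(1+|\eta|)\le C/(1+|\eta|)$. Applying (R2) at $x=|\eta'|$ to $\tilde g$ or $-\tilde g$ gives
\[
|p-\Phi(\eta)|\le C\Delta'(1+|\eta|)^3\,\Phi(-|\eta|).
\]
Now $q(1-q)\ge\Phi(-|\eta|)/2$ and $|q-\Phi(\eta)|\le1/(2d)$. So on the event the integrand is at most $C\Delta'^2$.
\end{proof}

Let $G\sim\G_{n,d}(t)$, and let $Q_\theta$ be the law with independent edges of probabilities $q(\eta_{ij})$. The next proof starts from a conditional form of the node-by-node bound of Liu and R\'acz \cite{lr}; see also \cite{bbn}.

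\begin{lemma}\label{lem:kl}
$\mathcal K:=\E\KL\big(\mathrm{Law}(G\mid M)\,\|\,Q_\theta\big)\le Cn^3/d$.
\end{lemma}

\begin{proof}
Given $M_1$, let $x,x'$ be independent uniform orderings of $M_1$, and let $u=t+\theta_1$. Write $A=A(x,Y)$, $A'=A(x',Y)$ and $q=q(u+\theta(Y))$, and define $\gamma=\gamma(x,x')$ by
\begin{equation}\label{eq:gamma}
1+\gamma=\E_Y\Big[\frac{AA'}q+\frac{(1-A)(1-A')}{1-q}\Big]=1+\E_Y\frac{(A-q)(A'-q)}{q(1-q)} .
\end{equation}
Apply the chain rule to the rows $(A_{i,j+1})_{i\le j}$. By convexity, the divergence of a row can only increase if we also condition on $X_1,\dots,X_j$. Bound it using $\KL(P\|Q)\le\log\sum P^2/Q$, and apply Jensen's inequality in $X_1,\dots,X_j$. This gives
\begin{equation}\label{eq:rows}
\mathcal K\le\sum_{j=1}^{n-1}\E\log\E[(1+\gamma)^j\mid M_1].
\end{equation}

In the coordinates \eqref{eq:S}, $A/q=\I\{u+sS_0+S_1\ge0\}/q(u+sS_0)$. This function is at most $2d$, and both it and $AA'/q$ have convex superlevel sets. It is bounded by $1/q(-S_1)$ and also by $1/q(u+sS_0)$, and we have $1/q(v)\le C(1+|v|)e^{v^2/2}$. Take the geometric mean of the two bounds with weights $1-2\eps$ and $2\eps$. For a small fixed $\eps$ we obtain
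\[
A/q\le Ce^{(1-\eps)S_1^2/2+4\eps s^2S_0^2+4\eps u^2}\le Ke^{(1-\eps)|S|^2/2},\qquad K=Ce^{4\eps u^2},\qquad \E K^4\le C.
\]
The same statements hold for the non-edge terms, since $1-q(v)=q(-v)$.

Write $\Delta=\Delta(x)=\Delta(x')$, and suppose that $\Delta\le c$ for a small constant $c$. If $S$ is replaced by a standard normal vector, then \eqref{eq:gamma} becomes $1+\E[(\Phi-q)^2/(q(1-q))]$, with both functions evaluated at $u+sZ$. This lies in $[1,1+1/d]$. So when $|\omega|\le c$, Lemma \ref{lem:clt} gives
\begin{equation}\label{eq:gbound}
|\gamma|\le CK(\Delta+|\omega|).
\end{equation}
When $|\omega|>c$, discard the factors $A'$ and $1-A'$ and apply the lemma to $(S_0,S_1)$. This gives $0\le1+\gamma\le CK$, so \eqref{eq:gbound} still holds.

Given $M_1$, the variable $\omega$ is a function of a uniform permutation. Its mean is at most $\Delta$ in absolute value, and a transposition changes it by $O(1/d)$. By Azuma's inequality its conditional sub-Gaussian norm is at most $C\Delta$. That of $\gamma$ is then at most $CK\Delta$, and so
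\[
\log\E[(1+\gamma)^j\mid M_1]\le\log\E[e^{j\gamma}\mid M_1]\le j\,\E[\gamma\mid M_1]+Cj^2K^2\Delta^2 .
\]
By \eqref{eq:gamma} and Lemma \ref{lem:mean}, $\E[\gamma\mid M_1]$ is non-negative with mean at most $C/d$. Also $\E[K^2\Delta^2]\le C/d$. Finally, the event $\Delta>c$ has probability exponentially small in $d$, and $1+\gamma\le2d$ always. Hence the $j$th term of \eqref{eq:rows} is at most $Cj^2/d$.
\end{proof}

\subsection{Signed Cycles}

We view a bounded symmetric kernel $\zeta$ on a probability space as an integral operator, and write $\|\zeta\|_{(r)}$ for the $\ell^r$ norm of its eigenvalues. Then $\|\zeta\|_{(2)}$ is the $L^2$ norm of the kernel, and $\tr\zeta^r$ is its expected product around an $r$-cycle. These norms decrease in $r$, and H\"older's inequality gives
\begin{equation}\label{eq:schatten}
\|\zeta\|_{(3)}^3\le\|\zeta\|_{(2)}\|\zeta\|_{(4)}^2,\qquad
|\tr\zeta^3-\tr\zeta'^3|\le3\max\{\|\zeta\|_{(3)},\|\zeta'\|_{(3)}\}^2\,\|\zeta-\zeta'\|_{(3)} .
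\end{equation}
Let $\xi(x,y)=A(x,y)-\Phi(\eta(x,y))$.

\begin{lemma}\label{lem:cycles}
For every real $t$ we have $\|\xi\|_{(4)}^4\le C/d$, and hence $\|\xi\|_{(3)}\le Cd^{-1/6}$. For $|t|\le t_0$ we have $\tr\xi^3\ge c_1d^{-1/2}$, with a constant $c_1>0$.
\end{lemma}

\begin{proof}
The product $\xi(x,Y)\xi(x',Y)$ is a signed sum of four log-concave functions of \eqref{eq:S}, each bounded by $1$. Its mean under the standard normal law is zero. Lemma \ref{lem:clt} therefore gives
\[
|\E_Y\xi(x,Y)\xi(x',Y)|\le C(\Delta(x)+\Delta(x')+|\omega(x,x')|).
\]
Squaring and averaging over independent $x,x'$ proves the first claim.

An Edgeworth expansion cannot be applied directly to $\tr\xi^3$, because $\nu$ may be a lattice law. For $0<\eps\le1$, let $\xi_\eps$ be the average of $\xi$ with $t$ replaced by $t+\eps Z$:
\[
\xi_\eps=\Phi\big((\eta+W)/\eps\big)-\Phi\big(\eta/\sqrt{1+\eps^2}\big).
\]
By convexity of the norm, $\|\xi_\eps\|_{(4)}^4\le C/d$. The Berry--Esseen theorem for $\eta+W$ gives $\|\xi-\xi_\eps\|_{(2)}^2\le C(\eps+d^{-1/2})$. By \eqref{eq:schatten},
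\begin{equation}\label{eq:smooth}
|\tr\xi^3-\tr\xi_\eps^3|\le C(\eps+d^{-1/2})^{1/6}d^{-1/2}.
\end{equation}

Now $\tr\xi_\eps^3=\E\Psi(\theta_1,\theta_2,\theta_3,W_{12},W_{23},W_{31})$, where $\Psi$ is a product of three factors and has bounded derivatives of all orders. The argument of $\Psi$ is a normalised sum of $d$ independent copies of a bounded vector $V\in\R^6$. Let $Z'$ be the centred normal vector with the same covariance; its coordinates are independent. Replace the summands by normal ones one at a time, expanding to third order, and then do the same for the third derivatives that appear. This yields
\[
\tr\xi_\eps^3=\E\Psi(Z')+\frac1{6\sqrt d}\sum_{i,j,k}\E[V_iV_jV_k]\,\E\,\partial_{ijk}\Psi(Z')+O_\eps(1/d).
\]
For each $\eta$, the function $\xi_\eps$ and all its $\eta$-derivatives have mean zero over a standard normal $W$. So a term vanishes unless each of the three factors is differentiated in its own $W$. What remains is
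\[
\tr\xi_\eps^3=\frac{\kappa}{\sqrt d}\;\E\prod_{1\le i<j\le3}\frac1{\sqrt{1+\eps^2}}\,\varphi\Big(\frac{t+Z_i'+Z_j'}{\sqrt{1+\eps^2}}\Big)+O_\eps(1/d).
\]
The expectation is bounded away from zero for $\eps\le1$ and $|t|\le t_0$, and $\kappa>0$. In \eqref{eq:smooth}, choose $\eps$ small and then $d_0$ large.
\end{proof}

\subsection{Entropy of the Hard RGG Ensemble}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
By (R1), each $\theta_i$ can be coupled to $sZ$ with mean error $O(d^{-1/2})$. Since $h\circ\Phi$ is Lipschitz, $\E h(\Phi(\eta_{12}))=\bar h(t)+O(d^{-1/2})$. We will also use the inequality
\begin{equation}\label{eq:amgm}
n^2/\sqrt d\le\eps n^3/d+n/\eps\qquad(\eps>0).
\end{equation}

\emph{Step 1: the lower bound on the entropy.} The bound is trivial for $d<n$, so let $d\ge n$. We have $H(G\mid M)=-\E\log Q_\theta(G)-\mathcal K$. By Lemma \ref{lem:mean} and the Cauchy--Schwarz inequality,
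\[
-\frac1N\E\log Q_\theta(G)=\E h(q)-\E\Big[(p-q)\log\frac q{1-q}\Big]=\bar h(t)+O(d^{-1/2}).
\]
With Lemma \ref{lem:kl} and \eqref{eq:amgm}, this gives $H(G\mid M)\ge N\bar h(t)-C(n+n^3/d)$. That is enough when $s=0$.

If $s>0$, put $J_i=\lfloor\sqrt nD_i\rfloor$. The variable $\Phi((t+sZ)/\sqrt{1+s^2})$ has a bounded density, because $s/\sqrt{1+s^2}<1$. By the Berry--Esseen theorem, every value of $J_i$ then has probability at most $C/\sqrt n$. Hence $H(J_i)\ge\frac12\log n-C$. By \eqref{eq:deg} with $m=n-1$, the integer $J_i-\lfloor\sqrt n\hat D_i\rfloor$ has bounded second moment, so $H(J_i\mid G)\le C$. The $J_i$ are independent functions of $M$, and therefore
\[
H(G)-H(G\mid M)=I(M;G)\ge\sum_iI(J_i;G)\ge\frac n2\log n-Cn .
\]

\emph{Step 2: reduction of the upper bound to a divergence.} Let $\tilde\theta_i=\lfloor\sqrt n\theta_i\rfloor/\sqrt n$, $\tilde\eta_{ij}=t+\tilde\theta_i+\tilde\theta_j$ and $\tilde p_{ij}=\Phi(\tilde\eta_{ij})$. Let $\tilde Q$ be the law with independent edges of probabilities $\tilde p_{ij}$, and put $\tilde{\mathcal K}=\E\KL(\mathrm{Law}(G\mid\tilde\theta)\|\tilde Q)$. Write $k(u,v)$ for the divergence of $\mathrm{Bernoulli}(\Phi(u))$ from $\mathrm{Bernoulli}(\Phi(v))$. Data processing from normal laws gives $k(u,v)\le(u-v)^2/2$. By Lemma \ref{lem:mean}, dropping the subscript $12$,
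\[
-\frac1N\E\log\tilde Q(G)=\E h(\Phi(\eta))+\E k(\eta,\tilde\eta)-\E[(p-\Phi(\eta))\ell(\tilde\eta)]\le\bar h(t)+C(n^{-1}+d^{-1/2}).
\]
The integer $\sqrt n\tilde\theta_i$ has second moment $O(n)$, and it vanishes if $s=0$. So $H(G)\le H(\tilde\theta)+H(G\mid\tilde\theta)$ gives
\begin{equation}\label{eq:upper}
H(G)\le N\bar h(t)+\I\{s>0\}\frac n2\log n+C\Big(n+\frac{n^2}{\sqrt d}\Big)-\tilde{\mathcal K}.
\end{equation}

\emph{Step 3: $\tilde{\mathcal K}\ge cn^3/d$ when $Ln\le d\le n^2/L$, for a large constant $L$.} Let $\Xi$ be the symmetric matrix with zero diagonal and entries $(A_{ij}-\tilde p_{ij})/\sqrt n$. Let $\Xi_\circ$ be the same matrix for a graph drawn from $\tilde Q$. The polynomial $P(x)=x^4-x^3+x^2$ is convex, so given $\tilde\theta$, the trace $\tr P(\Xi)$ is a convex function of the edge indicators. We compare its two means.

The kernel $\tilde\xi=A-\tilde p$ satisfies $\|\tilde\xi-\xi\|_{(2)}\le n^{-1/2}\le d^{-1/4}$. By Lemma \ref{lem:cycles} and \eqref{eq:schatten},
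\[
\tr\tilde\xi^3\ge c_1d^{-1/2}-Cd^{-7/12},\qquad \|\tilde\xi\|_{(4)}^4\le C/d .
\]
Hence $\E\tr\Xi^3\ge cn^{3/2}d^{-1/2}$, and the $4$-cycles contribute at most $Cn^2/d$ to $\E\tr\Xi^4$. Both of these quantities vanish for $\Xi_\circ$.

Every other closed walk of length $2$ or $4$ lies on a star with one or two edges. Condition on the position of the centre and on the multisets of the leaves. The edges of the star are then independent, and Lemma \ref{lem:mean} gives $\E|p-\tilde p_{12}|\le Cn^{-1/2}$. So the expected product of the factors $A_{ij}-\tilde p_{ij}$ along such a walk differs by $O(n^{-1/2})$ between the two models. After normalisation, these walks contribute a total difference of $O(\sqrt n)$. Altogether,
\begin{equation}\label{eq:gap}
\E\tr P(\Xi_\circ)-\E\tr P(\Xi)\ge c\frac{n^{3/2}}{\sqrt d}-C\Big(\frac{n^2}d+\sqrt n\Big)\ge\frac c2\,\frac{n^{3/2}}{\sqrt d}
\end{equation}
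if $L$ is large enough.

For each value of $\tilde\theta$, couple the two graphs by (R3). Convexity and the Cauchy--Schwarz inequality bound the left side of \eqref{eq:gap} by
$(2\tilde{\mathcal K}\;\E|\nabla\tr P(\Xi_\circ)|^2)^{1/2}$, where the gradient is taken in the edge indicators. We have
\[
|\nabla\tr P(\Xi_\circ)|^2\le\frac2n\tr P'(\Xi_\circ)^2\le C\Big(1+\frac1n\tr\Xi_\circ^6\Big).
\]
The entries of $\Xi_\circ$ above the diagonal are conditionally independent, centred and bounded by $n^{-1/2}$. Only $O(n^4)$ closed walks of length $6$ use each of their edges at least twice, so $\E\tr\Xi_\circ^6\le Cn$. This proves the claim of Step 3.

\emph{Step 4: all dimensions.} For $Ln\le d\le n^2/L$, the upper bound follows from Step 3, \eqref{eq:upper} and \eqref{eq:amgm}. For $d>n^2/L$ it follows from \eqref{eq:upper} and $\tilde{\mathcal K}\ge0$, since $n^3/d$ and $n^2/\sqrt d$ are then $O(n)$. For $d_0\le d<Ln$, take $m=\lfloor d/L\rfloor\le n$. If $d_0$ is large, then $Lm\le d\le m^2/L$, and the first case gives
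\[
H(\G_{m,d}(t))\Big/\binom m2\le\bar h(t)-\frac{cm}d+\frac{C\log m}m\le\bar h(t)-c'.
\]
By (R4), $H(\G_{n,d}(t))\le N(\bar h(t)-c')$, as required.
\end{proof}

\begin{corollary}\label{cor}
As $n,d\to\infty$, we have $\sup_{r_0}H(\G_{n,d})/N\to\bar h(0)$ if and only if $d/n\to\infty$. Every entropy maximising radius has edge density $\bar p=\frac12+O\big(\sqrt{1/n+n/d}\,\big)$.
\end{corollary}

\begin{proof}
By \eqref{eq:pbar} and $H\le Nh(\bar p)$, we can fix $t_0$ so that $H\le N\bar h(0)/2$ whenever $|t|>t_0$ and $d$ is large. For $|t|\le t_0$, \eqref{eq:hbar} gives $\bar h(t)\le\bar h(0)-ct^2$. The first claim now follows from Theorem \ref{thm:entropy}. For the second we may assume that $1/n+n/d$ is small. Comparison with $t=0$ shows that a maximiser has $|t|\le t_0$ and $Nt^2\le C(n+n^3/d)$. Now apply \eqref{eq:pbar}.
\end{proof}

\subsection{Convergence and Non-Convergence to the Probit Ensemble}

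\begin{proof}[Proof of Theorem \ref{thm:tv}]
\emph{Convergence.} We may assume $d\ge n^3$. By Pinsker's inequality and Lemma \ref{lem:kl}, $\G_{n,d}(t)$ is within $C\sqrt{n^3/d}$ of the mixture $\E Q_\theta$. Replacing $q$ by $\Phi$ costs at most $N/(2d)$. Next couple the $\theta_i$ to independent normals $\theta_i'$ of variance $s^2$, with $\E|\theta_i-\theta_i'|\le Cd^{-1/2}$. Given $\theta$, the graph is the sign pattern of a normal vector with mean $(\eta_{ij})$ and identity covariance. So the last replacement costs at most $\sqrt n\sum_i\E|\theta_i-\theta_i'|\le C\sqrt{n^3/d}$.

\emph{Non-convergence.} We use the signed triangles of \cite{bder}, centred by estimated edge probabilities. Set aside $\lfloor n/2\rfloor$ reference nodes. For each other node $i$, let $\hat D_i$ be its proportion of neighbours among them. With $D_i=\Phi((t+\theta_i)/\sqrt{1+s^2})$, the bound \eqref{eq:deg} holds in both ensembles. The function
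\[
w(u,v)=\Phi\Big(\sqrt{1+s^2}\,\big(\Phi^{-1}(u)+\Phi^{-1}(v)\big)-t\Big)
\]
is bounded and locally Lipschitz on $(0,1)^2$, and $w(D_i,D_j)=\Phi(\eta_{ij})$. Fix a small $\eps>0$ and put
\[
\chi_i=\I\{\eps\le\hat D_i\le1-\eps\},\qquad\zeta_{ij}=\chi_i\chi_j\big(A_{ij}-w(\hat D_i,\hat D_j)\big),
\]
with $\zeta_{ij}=0$ if $\chi_i\chi_j=0$. Let $T$ be the average of $\zeta_{ij}\zeta_{jk}\zeta_{ki}$ over triples of non-reference nodes. This is a function of the graph.

Condition on the latent variables of the reference nodes. The other nodes then have i.i.d.\ types. In the RGG the type of $i$ is $X_i$. In the probit ensemble it is $\theta_i$ together with the edges from $i$ to the reference nodes. Let $\zeta$ be the kernel giving the mean of $\zeta_{ij}$ for two given types. Then $\zeta=\chi\xi\chi+\delta$ in the RGG and $\zeta=\delta$ in the probit ensemble, where
\[
\delta_{ij}=\chi_i\chi_j\big(w(D_i,D_j)-w(\hat D_i,\hat D_j)\big),\qquad\|\delta\|_{(2)}^2=O_\Prob(1/n+1/d)=o_\Prob(d^{-1/3}).
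\]

The conditional mean of $T$ is $\tr\zeta^3$. If two distinct triangles share a node or an edge, their conditional covariance is at most $\|\zeta\|_{(4)}^4$, by $|\zeta_{ij}|\le1$ and the Cauchy--Schwarz inequality. So the conditional variance of $T$ is at most
\[
C\big(n^{-3}+n^{-1}\|\zeta\|_{(4)}^4\big)=O_\Prob\big(n^{-3}+(nd)^{-1}\big)=o_\Prob(1/d).
\]
It follows that $\sqrt d\,T\to0$ in probability in the probit ensemble.

In the RGG, $\|\chi\xi\chi\|_{(r)}\le\|\xi\|_{(r)}$, so Lemma \ref{lem:cycles} and \eqref{eq:schatten} give
\[
\sqrt d\,T\ge c_1-C\|\xi-\chi\xi\chi\|_{(2)}^{1/3}-o_\Prob(1),
\]
with $C$ independent of $\eps$. Moreover $\|\xi-\chi\xi\chi\|_{(2)}^2\le2\Prob(D_1\notin[2\eps,1-2\eps])+o_\Prob(1)$. The last probability tends to $0$ with $\eps$, uniformly in $d$ and $t$. For small $\eps$, the event $\sqrt d\,T>c_1/2$ therefore has probability tending to $1$ in the RGG and to $0$ in the probit ensemble.
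\end{proof}

\section{The Entropy Maximising Connection Range}\label{sec:max}

Let $H_n(t)=H(\PP_n(t))$ be the limiting entropy as $d\to\infty$ with $n$ fixed. It is smooth, and taking graph complements shows that it is even. Conjecture 1 of \cite{bd} states that, for the cube, its maximum is at $t=0$. Corollary \ref{cor} only places the maximum near $0$. We now locate it exactly, in both geometries.

\begin{theorem}\label{thm:max}
There is an absolute constant $s_0>0$, and for every $s_1$ there is an integer $n_0(s_1)$, with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $s\le s_1$ and $n\ge n_0(s_1)$, or
\item[(ii)] $s\le s_0$ and $n\ge2$.
\end{enumerate}
Then $H_n'(t)<0$ for all $t>0$. In particular $H_n$ has a unique maximum at $t=0$, where the edge density is $\frac12$.
\end{theorem}

The case $s=0$ is immediate, so let $s>0$. Write $\eta=\eta_{12}$, and let $\F$ be generated by all edges other than $12$. Define $\hat p$, $z$ and $\bar\varphi$ by
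\[
\hat p=\Phi(z)=\E[\Phi(\eta)\mid\F],\qquad\bar\varphi=\E[\varphi(\eta)\mid\F].
\]
Suppose for a moment that each edge has its own parameter $t_{ij}$. The entropy is that of the other edges plus $\E h(\hat p)$, and only the second term depends on $t_{12}$. Differentiating and summing over the edges gives
\begin{equation}\label{eq:H1}
-H_n'(t)/N=\E[\bar\varphi\,\ell(z)].
\end{equation}
We prove the theorem using two lemmas, one for large $t$ and one for bounded $t$.

\begin{lemma}\label{lem:large}
For every $n\ge2$, we have $H_n'(t)<0$ when $t\ge3(1+2s^2)$.
\end{lemma}

\begin{proof}
Put $v=1+2s^2$ and $m=\E\varphi(\eta)=\varphi(t/\sqrt v)/\sqrt v$. The function $x\log(x/y)$ is jointly convex, so Jensen's inequality gives
\[
\E[\bar\varphi\,\ell(z)]=\E\Big[\bar\varphi\log\frac{\bar\varphi}{1-\hat p}\Big]-\E\Big[\bar\varphi\log\frac{\bar\varphi}{\hat p}\Big]\ge m\log\frac m{\Phi(-t/\sqrt v)}-\E\Big[\varphi(\eta)\log\frac{\varphi(\eta)}{\Phi(\eta)}\Big].
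\]
By Mills' inequality the first term on the right is at least $m\log(t/v)$. For the second, use $\log(\varphi(u)/\Phi(u))\le\max\{-u,0\}$. Under the weight $\varphi(\eta)/m$, the variable $\eta$ is normal with positive mean and variance less than $1$. So the second term is at most $m$, and the result follows from $\log3>1$.
\end{proof}

\begin{lemma}\label{lem:small}
For $0<s\le s_1$, $0\le t\le t_1$ and $n\ge 2$,
\[
|H_n'(t)/N-\bar h'(t)|\le C(s_1,t_1)\,t\,n^{-1/6}.
\]
\end{lemma}

\begin{proof}
\emph{Two derivatives.} Take $\theta_i+t/2$ as the latent variables, so that $t$ enters only through their law. The score for $t$ is $\frac{\sqrt n}{2s}T$, where $T=\sum_i\theta_i/(s\sqrt n)$ is standard normal. The right side of \eqref{eq:H1} equals
\[
\sum_E\E[\varphi(\eta);E]\,\log\frac{\E[\Phi(\eta);E]}{\E[1-\Phi(\eta);E]},
\]
summed over the atoms $E$ of $\F$. Differentiating each expectation inserts the score. Therefore, with
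\[
\Gamma=\varphi(\eta)\ell(z)+\bar\varphi V,\qquad V=\frac{\Phi(\eta)-\hat p}{\hat p(1-\hat p)},
\]
we have $-H_n'/N=\E\Gamma$ and $-H_n''/N=\frac{\sqrt n}{2s}\E[T\Gamma]$. The same formulas hold for $-\bar h'$ and $-\bar h''$ with $\psi(\eta)$ in place of $\Gamma$. Put $\alpha=s+t$. We will show that
\begin{equation}\label{eq:key}
\E\big[(1+|T|)\,|\Gamma-\psi(\eta)|\big]\le C\alpha n^{-2/3}.
\end{equation}
For $t\ge s$, this proves the lemma at once. For $t\le s$, it gives $|H_n''/N-\bar h''|\le Cn^{-1/6}$, and we integrate from $t=0$, where both first derivatives vanish.

\emph{Pointwise bounds.} Since $\ell'(z)=\varphi(z)/(\hat p(1-\hat p))$, we can write $\Gamma-\psi(\eta)=R-(\varphi(z)-\bar\varphi)V$, where
\[
R=\varphi(\eta)(\ell(z)-\ell(\eta))+\ell'(z)(\Phi(\eta)-\Phi(z)).
\]
The Bernoulli divergence from Section \ref{sec:main} has the representation
\[
k=k(\eta,z)=\int_z^\eta\!\!\int_z^w\varphi(w)\,\ell'(u)\,du\,dw,
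\]
and $R=-(\partial_\eta+\partial_z)k$. We have $|\varphi'(w)|=|w|\varphi(w)$. Also $|\ell''(u)|\le C|u|\ell'(u)$, since $\ell''/\ell'$ is smooth and odd, with at most linear growth. Translating $u$ and $w$ together in the integral gives
\begin{equation}\label{eq:R}
|R|\le C(|\eta|+|z|)\,k .
\end{equation}
Next, $\E[\int_z^\eta\varphi\mid\F]=0$ and $\inf\ell'>0$. Hence
\begin{equation}\label{eq:R1}
0\le\varphi(z)-\bar\varphi=\E\Big[\int_z^\eta(w-z)\varphi(w)\,dw\;\Big|\;\F\Big]\le C\,\E[k\mid\F].
\end{equation}

\emph{Moments of $k$.} We have $\E k=H(A_{12}\mid\F)-H(A_{12}\mid\theta)$, so the chain rule gives $N\,\E k\le I(G;\theta)$ for $G\sim\PP_n(t)$. The graph is a function of the variables $\theta_i+\theta_j+Z_{ij}$, with independent standard normals $Z_{ij}$. The formula for Gaussian mutual information and Hadamard's inequality give
\[
N\,\E k\le\frac n2\log\big(1+(n-1)s^2\big).
\]
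The function $|\Phi^{-1}|$ is convex, so $\|z\|_r\le\|\eta\|_r\le C_r\alpha$ for $r\ge1$. As $k\le(\eta-z)^2/2$, interpolation yields
\begin{equation}\label{eq:k}
\|k\|_{5/4}\le\|k\|_1^{3/4}\|k\|_5^{1/4}\le C\alpha^{1/2}n^{-2/3}.
\end{equation}
By \eqref{eq:R} and H\"older's inequality with exponents $10,10,\frac54$, the term $R$ obeys the bound in \eqref{eq:key}.

\emph{Moments of $V$.} Write $V=V_1-V_0$, where $V_1=\Phi(\eta)/\hat p$ and $V_0=(1-\Phi(\eta))/(1-\hat p)$. Each $V_i$ is a probability density given $\F$, and is at most $1/\Phi(-|z|)$. The variational inequality for relative entropy gives
\[
\E[V_iT^2/4\mid\F]\le-\log\Phi(-|z|)+\log\E[e^{T^2/4}\mid\F].
\]
The right side is bounded in every $L^r$, because $\E e^{T^2/4}=\sqrt2$. If $\hat p\le\frac12$, then $1-x\le-\log x$ gives
\[
\E[|V|\mid\F]=\frac{2\,\E[(1-V_1)_+\mid\F]}{1-\hat p}\le4\,\E[\,|\ell(\eta)-\ell(z)|\mid\F].
\]
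The same bound holds for $\hat p\ge\frac12$, using $V_0$. Since $|\ell(u)|\le C(|u|+u^2)$, it is $O(\alpha)$ in every $L^r$. The conditional Cauchy--Schwarz inequality now gives
\[
\big\|\E[(1+|T|)|V|\mid\F]\big\|_5\le C\alpha^{1/2}.
\]
Together with \eqref{eq:R1}, \eqref{eq:k} and H\"older's inequality, this bounds the term $(\varphi(z)-\bar\varphi)V$ and completes the proof of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
For (i), let $t_1=3(1+2s_1^2)$. Lemma \ref{lem:large} covers $t\ge t_1$. For $0<t\le t_1$, Lemma \ref{lem:small} and \eqref{eq:hbar} give $H_n'(t)/N\le-(c-Cn^{-1/6})t$, which is negative for large $n$.

For (ii), take $s_1=1$. By (i) and Lemma \ref{lem:large}, only $n<n_0(1)$ and $0<t\le9$ remain. For each such $n$, the function $H_n$ is smooth in $(t,s)$ and even in $t$, so $H_n'(t)/t$ extends continuously to $t=0$. At $s=0$ it equals $-N\psi(t)/t$, which is negative on $[0,9]$. By compactness it stays negative for all small $s$. There are finitely many such $n$, so one $s_0$ serves for all of them.
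\end{proof}

\section{Conclusion}\label{sec:conc}

For dense hard RGGs with i.i.d.\ coordinates in the cube and the torus, the infinite-dimensional limit becomes accurate in two stages. It gives the correct entropy per edge once $d\gg n$, and it approximates the whole distribution once $d\gg n^3$. Both scales are optimal for every coordinate law other than a point mass.

Two questions remain. The first is to find the constant in front of $n^3/d$ when $n\ll d\ll n^2$. The second is the conjecture of \cite{bd} for $s>s_0$ and $n<n_0(s)$. We have not made these constants explicit, so for a given node distribution, including the uniform one on the cube, finitely many values of $n$ may be left uncovered.

\appendix
\section{The Triangle Moment Is Positive}\label{app}

We prove Proposition \ref{prop:kappa}. In the cube, $b(u,v)=-2(u-\E U)(v-\E U)$, so the expectation equals $-8\,\mathrm{Var}(U)^3<0$.

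In the torus we must show that $\tr(-b)^3>0$, where $-b$ acts on $L^2(\nu)$. This operator can have eigenvalues of both signs. For uniform $\nu$ they are $(-1)^{j+1}/(2\pi^2j^2)$ for $j\ge1$, each with multiplicity two, as is familiar from multidimensional scaling \cite{abk}.

Let $v(x)=\big((\cos2\pi jx,\ \sin2\pi jx)/(\pi j)\big)_{j\ge1}$, and let $J$ multiply the $j$th pair of coordinates by $(-1)^{j+1}$. The Fourier series of $\rho^2$ reads $\rho(x,y)^2=\frac1{12}-\langle v(x),Jv(y)\rangle$. Therefore
\[
-b(x,y)=\big\langle v(x)-\E v(U),\;J(v(y)-\E v(U))\big\rangle .
\]
So $-b$ has the same non-zero eigenvalues as $\Sigma^{1/2}J\Sigma^{1/2}$, where $\Sigma$ is the covariance operator of $v(U)$. This operator is trace class, with trace $-\E b(U,U)=\mu>0$. It is norm continuous under weak convergence of $\nu$, because $v$ is a continuous map from $\T$ to a Hilbert space.

List the positive eigenvalues as $\lambda_1^+\ge\lambda_2^+\ge\cdots$, and the moduli of the negative ones as $\lambda_1^-\ge\lambda_2^-\ge\cdots$, padding both lists with zeros. We claim that
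\begin{equation}\label{eq:interlace}
\lambda_i^+\ge\lambda_i^-\qquad\text{for all }i.
\end{equation}
Since the trace is positive, one of these inequalities is then strict, and $\tr(-b)^3>0$ follows.

By continuity, it suffices to prove \eqref{eq:interlace} when $\nu$ has a smooth positive density $\varrho$. In that case every $\lambda_i^+$ is positive. Indeed, the quadratic form of $-b$ is positive at $P/\varrho$ for every non-zero trigonometric polynomial $P$ with only odd frequencies. For the uniform density, $\lambda_i^+>\lambda_i^-$. Moving along the segment from the uniform density to $\varrho$, we see that it is enough to prove the following: for a smooth positive density and $\lambda>0$, the numbers $\lambda$ and $-\lambda$ are never both eigenvalues.

Suppose that they are, with eigenfunctions $\phi_+$ and $\phi_-$. Both have mean zero under $\nu$. The second distributional derivative of $\rho(\cdot,0)^2$ is $2-2\delta_{1/2}$, so
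\[
\pm\lambda\,\phi_\pm''(x)=2\varrho(x+\tfrac12)\,\phi_\pm(x+\tfrac12).
\]
For $\mathbf c=(c_+,c_-)\ne0$, put $y(x)=(c_+\phi_++c_-\phi_-)(x)$ and $w(x)=(c_+\phi_+-c_-\phi_-)(x+\frac12)$. This is a non-zero periodic solution of
\[
y''(x)=\tfrac2\lambda\,\varrho(x+\tfrac12)\,w(x),\qquad w''(x)=\tfrac2\lambda\,\varrho(x)\,y(x).
\]
We use a classical positivity argument for fourth-order equations, as in \cite{ln}. If $y,y',w,w'$ are all non-negative at one point, then they are all non-decreasing from that point on. Periodicity makes them constant, and the equations force $y=w=0$. So this cannot happen. Changing the sign of the solution or the direction of $x$ also rules out the weak sign patterns $(-,-,-,-)$, $(+,-,+,-)$ and $(-,+,-,+)$. In particular, $(y,y',w,w')$ never has the form $(0,0,a_1,a_2)$, nor the form $(a_1,a_2,ra_1,ra_2)$ with $r>0$.

Let $E(x)$ be the matrix with rows $(\phi_+,\phi_-)$ and $(\phi_+',\phi_-')$. Then
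\[
(y,y',w,w')(x)=\big(E(x)\mathbf c,\;E(x+\tfrac12)\diag(1,-1)\mathbf c\big).
\]
The first exclusion shows that $E(x)$ is always invertible, so its determinant has constant sign. Hence the $2\times2$ matrix $E(\frac12)\diag(1,-1)E(0)^{-1}$ has negative determinant, and so has an eigenvalue $r>0$. Choosing $E(0)\mathbf c$ to be a corresponding eigenvector contradicts the second exclusion. This proves \eqref{eq:interlace} and the proposition. \qed

\end{document}
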